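# Safe memory for dynamic situations: a square-root capacity law for Gaussian sequences in recurrent networks of suppression units

Claude

*Autonomous unpublished manuscript*

**Abstract** A recurrent network of $n$ linearly coupled suppression units can store and replay a periodic sequence of up to $n$ frames, but its response to an incomplete stimulus may diverge. We ask how many frames such a network, without hidden units, can hold safely. A memory is called safe if its activity stays bounded however the stored sequence is occluded in space and time, and if it recovers the whole sequence whenever at least one unit is visible in each frame. For independent Gaussian frames we prove that the safe capacity is $(1+o(1))\sqrt n$. Below this value a safe memory is learnt by the delta rule with a suitable rate for each presynaptic unit. Above it, with high probability, every coupling matrix that stores the sequence either fails one of $n$ simple recall tests or diverges exponentially under some periodic occlusion. This upper bound assumes nothing about the learning rule, the rank of the matrix, or the form of a Lyapunov function. It rests on a rigidity theorem for the signs of the minors of cyclic matrices.

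**Keywords** Recurrent neural network · Situation model · Pattern completion · Memory capacity · Switched system

## 1 Introduction

A memory of a moving scene is useful when the scene is only partly seen. Objects pass behind one another, different parts are visible at different moments, and sometimes nothing is visible. The memory should supply the missing parts, and a correct but incomplete view should never destabilize it. How much can a network store if it has to meet these demands?

Recurrent neural networks (RNNs) of input compensation units give this question a precise form (Kühn et al. 2007; Kühn and Cruse 2007). Makarov et al. (2008) analyzed their learning and their response to novel stimuli. For static situations the learnt matrix is an orthogonal projector. Completion is then an alternation of projections and cannot amplify an error (see also Marks et al. 1989). For dynamic situations they found that $n$ units can store a cycle of up to $n$ frames. They also found, already with three units and two frames, that an incomplete stimulus can make the network diverge, and they concluded that a safe form of training is needed. Whether safe training is possible, and for how many frames, was left open.

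The classical capacities of pairwise coupled networks are proportional to $n$. This holds for the projection rule (Personnaz et al. 1986), for Hebbian sequence memories (Düring et al. 1998), and for the optimum over all couplings (Cover 1965; Gardner 1988). Closest to our question, Cohen and Lengyel (2025) found that the stability of stored fixed points has its own critical load, below the storage capacity. Their analysis concerns local stability for couplings of minimal norm, and that load is again proportional to $n$.

In the present work we optimize over all coupling matrices and allow the occlusion to change in time. We require bounded activity under every occlusion, and recall whenever no frame is entirely hidden. For Gaussian frames and networks without hidden units, the capacity is then asymptotically $\sqrt n$ (Theorem 5). Thus, over almost the whole range in which such sequences can be stored, no safe training exists.

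The main difficulty is the upper bound. A diagonal quadratic Lyapunov function guarantees stability, and such certificates are known to be necessary against time-varying perturbations that have memory (Shamma 1994). An occlusion, however, is a memoryless switch, and stable switched systems need not have any quadratic Lyapunov function (Dayawansa and Martin 1999). We show that stability forces two configurations of vectors to have compatible orientations, and that this nearly determines one configuration from the other. Qualitative rigidity of this kind is known for planar measures (Goaoc et al. 2018; see also Goaoc and Padrol 2025). We prove a finite version with a linear error bound, in which the second configuration may be degenerate.

## 2 Network, cue schedules, and safe memory

A dynamic situation is a periodic sequence of frames $a_t\in\mathbb R^n$, with $t$ taken modulo $p$. Let $A=(a_0,\dots,a_{p-1})$, and let $u_i\in\mathbb R^p$ be the $i$th row of $A$, i.e., the time course of unit $i$. Denote by $S$ the cyclic shift of $\mathbb R^p$, $Se_t=e_{t+1}$. A matrix is *circulant* if it commutes with $S$. A real coupling matrix $W$ *stores* the situation if $Wa_t=a_{t+1}$ for all $t$, that is,

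$$WA=AS. \tag{1}$$

A suppression unit passes on its external input when this is present (nonzero), and its recurrent input otherwise. A *cue schedule* is a sequence of sets $\Omega_1,\Omega_2,\ldots\subseteq\{1,\dots,n\}$, where $\Omega_t$ lists the visible components of the frame $a_t$. The network obeys

$$x_i(t)=\begin{cases}(a_t)_i, & i\in\Omega_t,\\ (Wx(t-1))_i, & \text{otherwise.}\end{cases} \tag{2}$$

Let $E_i$ be the projector onto the $i$th coordinate. By (1), the error $y(t)=x(t)-a_t$ satisfies

$$y(t)=\Pi_tWy(t-1),\qquad \Pi_t=I-\sum_{i\in\Omega_t}E_i. \tag{3}$$

The network *recalls* the situation under a schedule if $y(t)\to0$ for every initial state.

**Definition** A matrix $W$ satisfying (1) is a *safe memory* if

- (S1) every trajectory is bounded, under every schedule;
- (S2) the network recalls the situation under every schedule in which no $\Omega_t$ is empty.

The upper bound will use only $n$ of the schedules in (S2). The *test schedule* $T_i$ shows unit $i$ in one frame of each period and unit 1 in the others:

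$$\Omega_t=\{i\}\ \text{ if } t\equiv0 \pmod p,\qquad \Omega_t=\{1\}\ \text{ otherwise.} \tag{4}$$

We call a situation *Gaussian* if the entries of $A$ are independent standard normal variables. The abbreviation w.h.p. means with probability tending to one as $n,p\to\infty$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $s_\pm=\max(\pm s,0)$. The letters $c,C$ denote positive constants independent of $n$ and $p$.

## 3 Learning dynamic situations safely

### 3.1 Convergence of the training procedure

Give each presynaptic unit $j$ its own rate $d_j>0$ and put $D=\operatorname{diag}(d_1,\dots,d_n)$. The delta rule becomes

$$W(t+1)=W(t)+\gamma\,\bigl(a_{t+1}-W(t)a_t\bigr)a_t^{\rm T}D,\qquad W(0)=0. \tag{5}$$

For $D=I$ this is the rule of Makarov et al. (2008). We say that the rates *balance* the situation if

$$G=A^{\rm T}DA=\sum_i d_iu_iu_i^{\rm T}\quad\text{is circulant.} \tag{6}$$

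In other words, the weighted overlap of two frames depends only on their distance in time.

**Theorem 1** *Assume that positive rates $d_i$ balance the situation, and that the vectors $S^{-t}u_{i_t}$, $t=1,\dots,p$, are linearly independent for every choice of units $i_1,\dots,i_p$. If $0<\gamma<2/(a_0^{\rm T}Da_0)$, then (5) converges to*

$$W_\infty=ASG^{-1}A^{\rm T}D, \tag{7}$$

*and $W_\infty$ is a safe memory. Moreover, $y^{\rm T}Dy$ never increases, and the convergence in (S2) is exponential, uniformly over the schedules.*

Appendix A contains the proof. The independence assumption holds almost surely for Gaussian situations. Indeed, each determinant involved is a polynomial in $A$ that is nonzero when all $u_i$ equal $e_0$.

### 3.2 Example with three units and two frames

Take $a_0=(1,6,3)^{\rm T}$ and $a_1=(2,2,2)^{\rm T}$. Training with equal rates gives

$$W=\frac1{38}\begin{pmatrix}4&9&6\\94&-26&46\\40&-5&22\end{pmatrix}.$$

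The upper left $2\times2$ block has the eigenvalue $-(11+\sqrt{1071})/38\approx-1.15$. Showing the network the correct time course of its third unit therefore causes divergence. The rates $d=(14,1,2)$ give both frames the squared weighted length 68, so they balance the situation. The independence assumption also holds, and Theorem 1 yields a safe memory of the same sequence.

### 3.3 Existence of balancing rates

Condition (6) imposes about $p^2/2$ linear equations on $n$ positive unknowns. For symmetric random equations, positivity doubles the number of unknowns needed (Wendel 1962), which suggests a threshold at $n=p^2$. Let $\Delta(d)$ be the Frobenius distance from $\sum_i d_iu_iu_i^{\rm T}$ to the space of circulant matrices.

**Theorem 2** *Fix $0<\varepsilon<1$ and let the situation be Gaussian.*

*(i) If $n\ge(1+\varepsilon)p^2$, then w.h.p. there are positive balancing rates.*

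*(ii) If $n\le(1-\varepsilon)p^2$, then w.h.p. $\Delta(d)\ge c\,p\,\|d\|$ for all $d$ with nonnegative entries, where $c=c(\varepsilon)>0$.*

This auxiliary result is proved in Appendix B. Balancing is a relative of frame scaling (Kutyniok et al. 2013) and of ellipsoid fitting, whose sharp threshold was recently established (de la Cerda et al. 2026; Koehler and Sohn 2026; Misiakiewicz and Wen 2026). Our proof follows the Gaussian replacement method of Montanari and Saeed (2022) and Bandeira and Maillard (2025).

## 4 Response of an arbitrary network to incomplete stimuli

Theorem 2 shows where one particular construction stops working. We now turn to arbitrary coupling matrices.

### 4.1 Sign conditions imposed by stability

**Theorem 3** *Let $A$ have rank $p$ and let $W$ satisfy (1). Assume that no periodic schedule produces an exponentially growing error, and that the network recalls the situation under $T_1,\dots,T_n$. Then there are vectors $v_1,\dots,v_n\in\mathbb R^p$ such that:*

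*(a) $\sum_i v_iu_i^{\rm T}=I$;*

*(b) for any $p$ pairs $(i_k,t_k)$,*

$$\det\bigl(S^{t_1}u_{i_1},\dots,S^{t_p}u_{i_p}\bigr)\,\det\bigl(S^{t_1}v_{i_1},\dots,S^{t_p}v_{i_p}\bigr)\ge0; \tag{8}$$

*(c) for each $i$, the vectors $v_i,Sv_1,\dots,S^{p-1}v_1$ are linearly independent.*

Appendix C contains the proof. The vector $u_i$ describes how unit $i$ reads the stored frames, and $v_i$ describes how a correction at that unit is written back to them. By (8), the reading and writing vectors can never have opposite orientations.

### 4.2 Rigidity of the sign conditions

A set of nonzero vectors in $\mathbb R^3$ is called *$\delta$-dense* if every direction lies within angle $\delta$ of one of them.

**Theorem 4** *There are absolute constants $\delta_0,C_0>0$ with the following property. Let $p\ge3$ and $0<\delta\le\delta_0$. Let $b_i,b_i'\in\mathbb R^p$ be finitely many pairs of vectors, such that $b_i$ has no zero entry and $b_i'(0)\ne0$. Let $M$ and $M'$ have as columns all the shifts $S^tb_i$ and $S^tb_i'$, in the same order. Assume that:*

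*(i) corresponding minors of $M$ and $M'$ of order at most three have nonnegative product;*

*(ii) for any distinct $r,s,t$, the vectors $(b_i(r),b_i(s),b_i(t))$ form a $\delta$-dense set.*

*Then, for every $i$,*

$$b_i'=\lambda_i(b_i+\rho_i),\qquad \lambda_i>0,\qquad \|\rho_i\|_\infty\le C_0\delta\|b_i\|_\infty. \tag{9}$$

The proof is in Appendix D. Its first step is a quantitative form of the uniqueness argument in additive conjoint measurement (Luce and Tukey 1964). Note that $C_0$ does not depend on $p$.

## 5 Capacity of safe memory

**Theorem 5** *Fix $0<\varepsilon<1$, let the situation be Gaussian, and let $n,p\to\infty$.*

*(i) If $p\le(1-\varepsilon)\sqrt n$, then w.h.p. a safe memory exists, and it is learnt by (5) with suitable rates.*

*(ii) If $p\ge(1+\varepsilon)\sqrt n$, then w.h.p. no safe memory exists. More precisely, every real matrix $W$ with $WA=AS$ either fails to recall the situation under one of $T_1,\dots,T_n$, or has an exponentially growing error under some periodic schedule.*

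The theorem is proved in Appendix E. For part (ii), Theorems 3 and 4 turn any counterexample into nonnegative rates of sum one with $\Delta\le C\sqrt{p/n}\,\ln^{10}p$. Theorem 2 shows that all such rates have $\Delta\ge cp/\sqrt n$.

*Remark 1* The frames may be correlated in time. If $H$ is an invertible circulant matrix, then $A$ and $AH$ are stored by the same matrices, have the same balancing rates, and lead to the same equation (3). Hence Theorem 5 holds whenever the time courses are independent copies of a centered, cyclically stationary Gaussian process with nonsingular covariance.

*Remark 2* Hidden units remove the obstruction. Let $\sigma$ be the largest eigenvalue of $A^{\rm T}A$, and append to $A$ a block $A'$ of $p-1$ rows with $A'^{\rm T}A'=\sigma I-A^{\rm T}A$. The extended frames are orthogonal and of equal length, so equal rates balance them. Appendix A uses the independence assumption only for units that can be cued. The extended network is therefore almost surely safe for all schedules on the original units.

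## 6 Discussion

For Gaussian situations, replaying a sequence and completing it safely are tasks of different size. A cycle of $p$ frames can be replayed by $p$ units, whereas safe completion without hidden units takes $(1+o(1))p^2$ of them. The divergence observed by Makarov et al. (2008) can be cured in the short-sequence range by a change of learning rates. Beyond that range no learning rule can provide both stability and recall.

The result also shows that little freedom is needed to reach the optimum. The $n$ rates in (5) achieve, to first order, the same capacity as an unrestricted choice of $n^2$ couplings. They can be computed by linear programming from (6). We do not know a local rule that finds them.

Remark 2 gives hidden units a specific role in a situation model. The visible units may be numerous enough to hold every frame and still be unable to complete the sequence safely. Fewer than $p$ additional units, with suitably chosen time courses, repair this by equalizing the overlaps between frames.

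Several restrictions should be kept in mind. Safety is a worst-case requirement. The divergent schedule in Theorem 5 may contain completely hidden frames, and we give no estimate of its period or growth rate. The upper bound uses the recall tests as well as stability, and we have not shown that (S1) alone limits the capacity to $\sqrt n$. Non-Gaussian frames, nonlinear couplings, and the least sufficient number of hidden units remain to be studied.

## Appendix A: Proof of Theorem 1

Since $G$ is circulant,

$$G=\frac1p\sum_tS^tGS^{-t}\succeq\frac{d_1}{p}\sum_t(S^tu_1)(S^tu_1)^{\rm T}\succ0 .$$

Equip $\mathbb R^n$ with the inner product $x^{\rm T}Dx'$, and let $\mathcal V$ be the range of $A$. The matrix (7) is the orthogonal projector onto $\mathcal V$ followed by the map $Af\mapsto ASf$. This map is an isometry of $\mathcal V$, because $S^{\rm T}GS=G$. Each $\Pi_t$ is also an orthogonal projector. Thus the norm of $y(t)$ never increases, which gives (S1).

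Suppose that the norm stays constant during steps $1,\dots,p$, and that $i_t\in\Omega_t$ for each of them. Then all the projectors act trivially, so $y(t)=AS^tf$ for some $f$, and $u_{i_t}^{\rm T}S^tf=0$ for $t=1,\dots,p$. Independence gives $f=0$. Hence every product of $p$ steps with nonempty cues has norm less than one. There are finitely many such products, and (S2) follows with a uniform exponential rate.

Finally, $W_\infty a_t=a_{t+1}$, so (5) gives

$$W(t+1)-W_\infty=(W(t)-W_\infty)(I-\gamma a_ta_t^{\rm T}D).$$

All frames have the same weighted length. Each factor $I-\gamma a_ta_t^{\rm T}D$ preserves $\mathcal V$, fixes the vectors orthogonal to $a_t$, and strictly shortens all others. The product over one period is therefore a strict contraction on $\mathcal V$. On the orthogonal complement of $\mathcal V$, both $W(t)$ and $W_\infty$ vanish. Thus $W(t)\to W_\infty$. ∎

## Appendix B: Proof of Theorem 2

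### B.1 Notation and quoted results

Let $\mathcal L$ be the space of symmetric $p\times p$ matrices orthogonal to all circulants. Its dimension is $N=(1+o(1))p^2/2$. The orthogonal projection of a symmetric matrix onto $\mathcal L$ is $\pi Q=Q-p^{-1}\sum_tS^tQS^{-t}$. Put

$$\varphi_i=\frac{\pi(u_iu_i^{\rm T})}{\sqrt2},\qquad q_i(Q)=\langle\varphi_i,Q\rangle=\frac{u_i^{\rm T}Qu_i}{\sqrt2}\quad(Q\in\mathcal L).$$

Then $\Delta(d)=\sqrt2\,\|\sum_id_i\varphi_i\|$. A matrix $Q\in\mathcal L$ has trace zero. If its eigenvalues are $\sigma_j$, then $q_i(Q)$ is distributed as

$$2^{-1/2}\sum_j\sigma_j(\zeta_j^2-1) \tag{10}$$

with independent standard normal $\zeta_j$. Hence the $\varphi_i$ are centered, have identity covariance on $\mathcal L$, and have uniformly subexponential marginals.

By Stiemke's theorem of the alternative, part (i) follows from the statement

$$\text{no nonzero }Q\in\mathcal L\text{ has }q_i(Q)\ge0\text{ for all }i. \tag{11}$$

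Property (11) survives the addition of units, and part (ii) survives their removal. We may therefore take $n=(1+\varepsilon+o(1))p^2$ in (i) and $n=(1-\varepsilon+o(1))p^2$ in (ii).

Let $\hat u_i$ be the unitary Fourier transform of $u_i$. Gaussian tail bounds give, w.h.p.,

$$\max_{i,j}|\hat u_i(j)|^2\le C\ln p \tag{12}$$

and $\|u_i\|^2=(1+o(1))p$ uniformly in $i$. Since $2\|\varphi_i\|^2=\|u_i\|^4-\sum_j|\hat u_i(j)|^4$, we get $\|\varphi_i\|^2=(1+o(1))N$ uniformly in $i$.

We use two published results. The first is a consequence of Adamczak et al. (2011, Theorem 3.3). Suppose that $n\asymp N$ independent centered vectors $\varphi_i\in\mathbb R^N$ have uniformly subexponential marginals, and that $\max_i|\,\|\varphi_i\|^2/N-1|\to0$ in probability. Then there is a constant $\theta>0$ such that w.h.p.

$$\tfrac12N\|d\|^2\le\Bigl\|\sum_id_i\varphi_i\Bigr\|^2\le2N\|d\|^2\quad\text{if $d$ has at most $\theta n$ nonzero entries.} \tag{13}$$

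Splitting a general $d$ into boundedly many sparse parts gives

$$\Bigl\|\sum_id_i\varphi_i\Bigr\|\le C\sqrt n\,\|d\|,\qquad\text{and so}\qquad\sum_iq_i(Q)^2\le Cn\|Q\|^2. \tag{14}$$

The second is Gordon's inequality (Gordon 1988; Thrampoulidis et al. 2015). Let $\Gamma$ be a standard Gaussian matrix, and let $g,h$ be independent standard Gaussian vectors. If $x$ and $z$ range over compact sets, then

$$\mathbb P\Bigl(\min_x\max_zz^{\rm T}\Gamma x<s\Bigr)\le2\,\mathbb P\Bigl(\min_x\max_z\bigl(\|x\|\langle h,z\rangle+\|z\|\langle g,x\rangle\bigr)\le s\Bigr). \tag{15}$$

### B.2 Gaussian replacement

Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathcal L$, and put

$$\mathcal B=\{Q\in\mathcal L:\ \|Q\|\le1,\ \|Q\|_{\rm op}\le2p^{-1/4}\}.$$

For a function $\ell$ define

$$\Phi(Q)=\frac1n\sum_i\ell(q_i(Q)),\qquad\Phi^g(Q)=\frac1n\sum_i\ell(\langle g_i,Q\rangle).$$

**Lemma 1** *If $\ell$ is bounded below and $|\ell(s)-\ell(s')|\le C(1+|s|+|s'|)|s-s'|$, then $\mathbb E\min_{\mathcal B}\Phi-\mathbb E\min_{\mathcal B}\Phi^g\to0$.*

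*Proof* Both minima lie between $\inf\ell$ and $\ell(0)$. By (14) and its Gaussian analog, both functions are w.h.p. $C$-Lipschitz on $\mathcal B$. We may thus replace $\mathcal B$ by a $\rho$-net that contains $0$ and has at most $(3/\rho)^N$ points, at a cost $O(\rho)+o(1)$. Next we replace the minimum over the net by

$$-\frac1{\beta n}\ln\sum_Qe^{-\beta n\Phi(Q)},$$

at a cost $O(\beta^{-1}\ln(3/\rho))$. It suffices to compare these expressions for fixed $\rho$ and $\beta$.

Exchange $\varphi_i$ for $g_i$, one index at a time. Each exchange alters the expectation by $\pm(\beta n)^{-1}\mathbb E[\ln Z(\varphi_i)-\ln Z(g_i)]$, where

$$Z(\varphi)=\int e^{-\beta\ell(\langle\varphi,Q\rangle)}\,d\nu(Q)$$

and $\nu$ is a probability measure on $\mathcal B$ independent of $\varphi_i$ and $g_i$. We show that $\mathbb E[\ln Z(\varphi_i)-\ln Z(g_i)]\to0$ uniformly in $\nu$.

Fix $k$. A linear combination of $Q_1,\dots,Q_k\in\mathcal B$ with fixed coefficients has operator norm $o(1)$. By (10) and the central limit theorem, $(q_i(Q_1),\dots,q_i(Q_k))$ is asymptotically Gaussian with covariance $\langle Q_r,Q_s\rangle$. This holds uniformly in the $Q_r$, since the covariances range over a compact set. Hence all moments of the bounded variables $Z(\varphi_i)$ and $Z(g_i)$ agree up to $o(1)$. By polynomial approximation, so do the expectations of $\ln\max(Z,\tau)$ for each fixed $\tau>0$. Jensen's inequality gives $\mathbb E\ln^2Z\le C$, so the truncation costs $O(1/|\ln\tau|)$. Letting $\tau\to0$ completes the proof. ∎

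### B.3 Proof of part (i)

*Step 1.* There are $\eta,\tau\in(0,1)$ such that w.h.p. every unit $Q\in\mathcal L$ has $|q_i(Q)|>\tau$ for at least $\eta n$ indices.

For a unit $Q$, the characteristic function of (10) has modulus at most $(1+2s^2)^{-1/4}$. Esseen's concentration inequality gives $\mathbb P(|q_i(Q)|\le2\tau)\le C\sqrt\tau$. Choose $\eta$ with $(1-2\eta)n\ge(2+\varepsilon)N$, and take a $c\tau\sqrt\eta$-net of the unit sphere. If the claim fails and (14) holds, some point of the net has $|q_i|\le2\tau$ for at least $(1-2\eta)n$ indices. The probability of this is at most

$$(C_\eta/\tau)^N\,2^n\,(C\sqrt\tau)^{(1-2\eta)n},$$

which tends to zero if $\tau$ is a small enough constant.

*Step 2.* For $K>1$ take the convex function

$$\ell(s)=Ks_--\min(s_+,1)\ \ge\ \max_{1\le d\le K}(-ds).$$

By (15) and homogeneity, $\Phi^g\ge0$ on all of $\mathcal L$ w.h.p., provided that w.h.p.

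$$\max_{d\in[1,K]^n}\bigl(\langle h,d\rangle-\|d\|\,\|g\|\bigr)>0,\qquad h\in\mathbb R^n,\ g\in\mathbb R^N.$$

Choose $d_i=\min(K,\max(1,\sqrt K\,h_i))$. By the law of large numbers, $\langle h,d\rangle/(\sqrt n\,\|d\|)$ has a limit, and this limit tends to $1/\sqrt2$ as $K\to\infty$. On the other hand, $\|g\|/\sqrt n\to1/\sqrt{2(1+\varepsilon)}$. So the condition holds for a large fixed $K$, and Lemma 1 gives $\mathbb E\min_{\mathcal B}\Phi\to0$.

*Step 3.* We remove the restriction on the operator norm. For $R\in\mathcal L$ with $\|R\|\le1$, put

$$F(R)=\min_{Q\in\mathcal B}\Phi(R+Q).$$

The function $\mathbb EF$ is convex and invariant under $R\mapsto SRS^{-1}$. The average of $S^tRS^{-t}$ over $t$ is zero. Therefore $\mathbb EF(R)\ge\mathbb EF(0)=-o(1)$.

For two data matrices $A,A'$ and $\|Q\|\le2$, the values of $\Phi(Q)$ differ by at most $(K/n)\|A-A'\|\,\|(A+A')Q\|$. Thus $F(R)$ is an $8K/\sqrt n$-Lipschitz function of $A$ on the set $\|A\|_{\rm op}\le2\sqrt n$, whose complement has probability at most $e^{-cn}$. Also, $-1\le F(R)\le\Phi(R)$, so $F(R)$ has a bounded second moment. Gaussian concentration, applied to a Lipschitz extension, now gives

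$$\mathbb P(F(R)<-s)\le Ce^{-c(s)n} \tag{16}$$

for each fixed $s>0$ and large $n$, uniformly in $R$.

Given a unit $Q\in\mathcal L$, let $Q_1$ be its spectral part with eigenvalues of modulus above $p^{-1/4}$. Then $Q_1$ has rank at most $\sqrt p$, and $Q-\pi Q_1=\pi(Q-Q_1)\in\mathcal B$. The matrices $\pi Q_1$ that arise have nets of any fixed radius with $\exp(O(p^{3/2}))=e^{o(n)}$ points. By (14), $F$ is $C$-Lipschitz in $R$. A union bound in (16) shows that, for each $s>0$, w.h.p. $\Phi(Q)\ge-2s$ for all unit $Q\in\mathcal L$.

By Step 1, a unit $Q$ violating (11) would have $\Phi(Q)\le-\eta\tau$. Taking $2s<\eta\tau$ proves (11).

### B.4 Proof of part (ii)

Apply (15) with $x=d$ ranging over nonnegative unit vectors and $z$ over the unit sphere of $\mathcal L$. For some $\mu=\mu(\varepsilon)>0$ we obtain, w.h.p. and for all $d\ge0$,

$$\Bigl\|\sum_id_ig_i\Bigr\|\ge\bigl(\sqrt N-\sqrt{n/2}-o(\sqrt n)\bigr)\|d\|\ge\mu\sum_id_i.$$

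So the convex hull of the $g_i$ is at distance at least $\mu$ from the origin. The unit vector $Q$ pointing to its nearest point satisfies $\langle g_i,Q\rangle\ge\mu$ for all $i$. By rotational invariance $Q$ is uniform on the sphere of $\mathcal L$, i.e., it is distributed as the normalized projection of a standard symmetric Gaussian matrix. Hence $\|Q\|_{\rm op}=O(p^{-1/2})$ and $Q\in\mathcal B$ w.h.p.

Lemma 1 with $\ell(s)=(\mu-s)_+^2$ now provides, w.h.p., a matrix $Q\in\mathcal B$ with $\sum_i(\mu-q_i(Q))_+^2=o(n)$. For a nonnegative unit vector $d$ it follows that

$$\Bigl\|\sum_id_i\varphi_i\Bigr\|\ge\sum_id_iq_i(Q)\ge\mu\sum_id_i-o(\sqrt n).$$

Fix a small $\tau>0$. If $\sum_id_i\ge\tau\sqrt n$, the right side is at least $cp$. Otherwise, remove the $\lfloor\theta n\rfloor$ largest entries of $d$. What remains has norm at most $2\tau/\sqrt\theta$. Applying (13) to the removed part and (14) to the remainder gives $\|\sum_id_i\varphi_i\|\ge cp$ again, provided $\tau$ is small enough. ∎

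## Appendix C: Proof of Theorem 3

Consider the semigroup generated by $W$ and all diagonal matrices with entries 0 or 1. Each element either is such a diagonal matrix or, after a cyclic rearrangement of its factors, has the form $\Pi_mW\cdots\Pi_1W$. The latter is the period map of a schedule. By assumption, therefore, every element has spectral radius at most one, and its trace has modulus at most $n$.

The trace bound extends to the closed convex hull $\mathcal S$, which is again a semigroup. A matrix whose powers have bounded traces has spectral radius at most one. Hence every element of $\mathcal S$ has spectral radius at most one.

Let $W'$ be $W$ with its first row and column deleted. For $|z|>1$, Cramer's rule gives

$$\frac{\det(z-W')}{\det(z-W)}=\sum_{t\ge0}\operatorname{tr}(E_1W^t)\,z^{-t-1}.$$

The coefficients are bounded, so this function has at most simple poles on the unit circle. Recall under $T_1$ means that $W'$ has spectral radius less than one, so the numerator has no zero there. Thus all eigenvalues of $W$ on the unit circle are algebraically simple.

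By (1), these eigenvalues include the $p$th roots of unity, whose eigenvectors span the range of $A$. The means $m^{-1}\sum_{k<m}W^{pk}$ converge to the corresponding spectral projector $P$, so $P\in\mathcal S$. Write $P=AV^{\rm T}$. The identities $PA=A$ and $PW=WP$ give

$$V^{\rm T}A=I,\qquad V^{\rm T}W=SV^{\rm T}. \tag{17}$$

Let $v_i$ be the $i$th row of $V$. The first identity in (17) is (a).

For $R\in\mathcal S$, the matrix $V^{\rm T}RA$ has the same nonzero eigenvalues as $RP\in\mathcal S$. For $0\le t<p$ we have

$$V^{\rm T}W^t(I-E_i)W^{p-t}A=I-(S^tv_i)(S^tu_i)^{\rm T}.$$

Average this over the $p$ pairs in (b), and denote the two matrices in (8) by $U_*$ and $V_*$. We find that $I-p^{-1}V_*U_*^{\rm T}$ has spectral radius at most one. So the real matrix $V_*U_*^{\rm T}$ has no negative eigenvalue, and its determinant is nonnegative. This proves (b).

Suppose that (c) fails for some $i$, and let $f\ne0$ be orthogonal to the listed vectors. Put $J(t)=f^{\rm T}S^{-t}V^{\rm T}y(t)$. If $\Omega_t=\{k\}$, then (3) and (17) give

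$$J(t)=J(t-1)-(f^{\rm T}S^{-t}v_k)\,(Wy(t-1))_k.$$

Under $T_i$ the last term always vanishes. Starting from $y(0)=Af$, we get $J(t)=\|f\|^2$ for all $t$, which contradicts recall. ∎

## Appendix D: Proof of Theorem 4

All constants in this appendix are absolute, and $\delta$ is sufficiently small.

**Lemma 2** *Let $z_\alpha,z'_\alpha\in\mathbb R^3$ be the columns of two matrices whose corresponding minors have nonnegative products, and let no $z_\alpha$ have a zero entry. Assume that for each $k=1,2,3$ the set $\{z_\alpha:z'_\alpha(k)\ne0\}$ is $\delta$-dense. Then there is a positive diagonal matrix $\Lambda$ with the following property. For every $\alpha$ and every pair of coordinates, the restriction of $\Lambda z'_\alpha$ to this pair either is zero or makes an angle $O(\delta)$ with the restriction of $z_\alpha$.*

*Proof* Multiplying rows or columns by positive numbers preserves the signs of minors. Call $\alpha$ *regular* if $z_\alpha(3)>0$ and $z'_\alpha(3)\ne0$. In that case normalize

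$$z_\alpha=(X_\alpha,Y_\alpha,1),\qquad z'_\alpha=(X'_\alpha,Y'_\alpha,1).$$

Every point of $[-20,20]^2$ is within $O(\delta)$ of a regular point $(X_\alpha,Y_\alpha)$.

*Step 1: a power law.* If $X_\alpha\ge1/2$, then $X'_\alpha>0$. To see this, choose $\beta$ with $z'_\beta(1)\ne0$ and with $z_\beta$ close in direction to $(1,0,4)$. The minor in rows 1 and 3 gives $X'_\alpha z'_\beta(3)\ge z'_\beta(1)>0$. The same argument applies to $Y$.

For regular points with $X,Y\ge1/2$ we may thus put

$$s=\ln X,\quad t=-\ln Y,\quad s'=\ln X',\quad t'=-\ln Y'.$$

By the minors of order two, a strict inequality between two points in $s$, $t$ or $s+t$ implies the corresponding weak inequality in $s'$, $t'$ or $s'+t'$.

Choose an integer $L$ such that $h=(\ln4)/L$ is of order $\delta$, and such that every point with $X,Y\in[0.9,4.1]$ is within $h/20$ of a regular point in both $s$ and $t$. For $0\le j\le L$, let $f_j$ be the value of $s'$ at one of these regular points with $s$ within $h/20$ of $jh$. Similarly, let $g_k$ be the value of $t'$ at one with $t$ within $h/20$ of $kh-\ln4$. Then

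$$f_j+g_k\le f_{j'}+g_{k'}\qquad\text{whenever }j+k<j'+k'. \tag{18}$$

Indeed, take regular points $\beta$ and $\gamma$ whose coordinates $(s,t+\ln4)$ approximate $(j+\frac18,k+\frac18)h$ and $(j'-\frac18,k'-\frac18)h$. The three order relations give

$$f_j+g_k\le s'_\beta+t'_\beta\le s'_\gamma+t'_\gamma\le f_{j'}+g_{k'}.$$

By (18), both sequences are nondecreasing, and any increment of one over $m$ steps is at most any increment of the other over $m+1$ steps. Hence any increment of $f$ over $m$ steps is at most any increment of $f$ over $m+2$ steps.

Put $\omega=(f_L-f_0)/L$. Comparison with $\lfloor L/4\rfloor$ disjoint increments over four steps shows that each increment of $f$ over two steps is at most $8\omega$. Consequently, any two increments over the same number of steps differ by at most $16\omega$. The numbers $F_j=f_j-f_0-j\omega$ therefore satisfy

$$F_0=F_L=0,\qquad|F_{j+m}-F_j-F_m|\le16\omega.$$

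Let $j$ maximize $|F_j|$. If $j\le L/2$, comparison with $F_{2j}$ gives $|F_j|\le16\omega$. Otherwise $|F_{L-j}|\ge|F_j|-16\omega$, and comparison with $F_{2(L-j)}$ gives $|F_j|\le48\omega$. Thus $f_j=f_0+j\omega+O(\omega)$, and then (18) gives $g_k=g_0+k\omega+O(\omega)$.

Put $\kappa=\omega/h\ge0$ and $B=[1.1,3.9]^2$. Rescale the first two rows of the primed matrix to remove the additive constants; this defines $\Lambda$. Bracketing a point between grid values, we find for all regular points in $B$ that

$$X'=(X+O(\delta))^\kappa,\qquad Y'=(Y+O(\delta))^\kappa. \tag{19}$$

*Step 2: the exponent.* Suppose that $\kappa=0$, so that all regular points in $B$ have the image $(1,1)$. Take regular points $\beta$ near $(-1,3)$ and $\gamma$ near $(13,-1)$. The line through them has regular points of $B$ on both sides, so their images are collinear with $(1,1)$. Minors of orders one and two give $X'_\beta\le0$, $Y'_\beta=1$ and $Y'_\gamma\le0$. These statements are incompatible. Hence $\kappa>0$.

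Now take regular points $\beta,\gamma$ within $O(\delta)$ of $(2,3)$ and $(3,2)$. Take also regular points within $O(\delta)$ of $(5/2,5/2)$, one above and one below the line $\beta\gamma$. By (19), the image of $\beta$ lies above and to the left of the image of $\gamma$. The midpoint of these two images has both coordinates of the form $(m_\kappa+O(\delta))^\kappa$, where

$$m_\kappa=\Bigl(\frac{2^\kappa+3^\kappa}{2}\Bigr)^{1/\kappa}.$$

By the minors of order three, the image of the upper point cannot be smaller than this midpoint in both coordinates. Likewise, the image of the lower point cannot be larger in both. It follows that $m_\kappa=5/2+O(\delta)$. The power mean $m_\kappa$ is strictly increasing and has positive derivative at $\kappa=1$. Therefore $\kappa=1+O(\delta)$, and

$$z'_\beta=z_\beta+O(\delta)\quad\text{for all regular points in }B. \tag{20}$$

*Step 3: the remaining columns.* Let $z,z'$ be corresponding columns with $z'\ne0$, both scaled to unit length. Among the basis vectors $(2,2,1)$, $(3,2,1)$, $(2,3,1)$ there are two, say $w_1$ and $w_2$, with $|\det(z,w_1,w_2)|\ge c$. Let $\nu_k$ be a unit normal to $z$ and $w_k$. Then $\nu_1,\nu_2$ form a basis of $z^\perp$ with bounded condition number.

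Let $K$ be a large constant, with $K\delta$ small. The plane with normal $\nu=\pm\nu_k+K\delta z$ cuts $B\times\{1\}$ in a segment of length at least one. Choose regular points $\beta,\gamma$ of $B$ within $O(\delta)$ of the ends of this segment. By (20), in a suitable order, both $z_\beta\times z_\gamma$ and $z'_\beta\times z'_\gamma$ make an angle at most $C\delta$ with $\nu$, where $C$ does not depend on $K$. For large $K$ we have $\det(z,z_\beta,z_\gamma)>0$. The primed determinant is then nonnegative, and so

$$\pm\langle\nu_k,z'\rangle+K\delta\langle z,z'\rangle\ge-2C\delta.$$

Using both signs, we get $\langle\nu_k,z'\rangle=O(\delta)$ and $\langle z,z'\rangle\ge-1/2$. Hence $z'=z+O(\delta)$.

*Step 4: pairs of coordinates.* Fix $\alpha$ and a coordinate plane. In this plane take the two directions at angles $\pm K'\delta$ from the restriction of $z_\alpha$, where $K'$ is a large constant. Approximate them within $\delta$ by columns $z_\beta,z_\gamma$ with $z'_\beta,z'_\gamma\ne0$. By Step 3, the restrictions of $z'_\beta$ and $z'_\gamma$ lie at angles $\pm K'\delta+O(\delta)$. The minors of order two confine the restriction of $z'_\alpha$ to the narrow cone between them. ∎

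We now prove the theorem. Lemma 2 applies to any three rows $r,s,t$ of $M$ and $M'$. Indeed, the columns $S^rb'_i$ have the nonzero entry $b_i'(0)$ in row $r$. The corresponding columns of $M$ restrict to $(b_i(0),b_i(s-r),b_i(t-r))$, and these vectors are $\delta$-dense. The same holds for rows $s$ and $t$.

The matrix $\Lambda$ depends on the triple, and we show that it is always nearly scalar. For each $s\ne0$ choose $i$ such that $(b_i(0),b_i(s))$ has direction within $O(\delta)$ of $(1,1)$. By the lemma, $b_i'(0)$ and $b_i'(s)$ are positive. Put $m(s)=\ln(b_i'(0)/b_i'(s))$ and $m(0)=0$. Applying the lemma to the column $S^rb_i$ gives

$$\ln(\Lambda_{r+s}/\Lambda_r)=m(s)+O(\delta)$$

for every triple that contains $r$ and $r+s$. Taking a triple that contains $0$, $s$ and $s+t$, we obtain

$$m(s+t)=m(s)+m(t)+O(\delta)\qquad\text{for all }s,t\text{ modulo }p.$$

Averaging over $t$ gives $m(s)=O(\delta)$. Thus the conclusion of Lemma 2 holds with $\Lambda=I$ for every pair of rows.

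Finally, fix $i$ and let $r$ maximize $|b_i(r)|$. Since $b_i'\ne0$, the conclusion for the pairs $(r,s)$ shows that $b_i'(r)$ is nonzero and has the sign of $b_i(r)$. It also shows that

$$\frac{b_i'(s)}{b_i'(r)}=\frac{b_i(s)}{b_i(r)}+O(\delta)\qquad\text{for all }s.$$

This is (9) with $\lambda_i=b_i'(r)/b_i(r)$. ∎

## Appendix E: Proof of Theorem 5

Part (i) follows from Theorem 1 and Theorem 2(i).

For part (ii), let $U=(u_1,Su_1,\dots,S^{p-1}u_1)$. This matrix is circulant and almost surely invertible. Equation (1) makes the span of the $u_i$ invariant under shifts, so it forces $A$ to have rank $p$. In particular, no matrix stores the situation if $p>n$. We may thus assume

$$p\le n\le p^2/(1+\varepsilon)^2.$$

*Step 1: properties of the situation.* The events in this step do not depend on $W$. The singular values of $U$ are $\sqrt p\,|\hat u_1(j)|$. Besides (12), we have w.h.p.

$$\frac1p\sum_j|\hat u_1(j)|^{-2}\le\ln^2p. \tag{21}$$

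To verify (21), note that at most two Fourier coefficients are real, and their terms are bounded in probability. The squared moduli of the others are standard exponential variables. W.h.p. all of these exceed $p^{-2}$, and their reciprocals, truncated at $p^2$, have mean $O(\ln p)$. Markov's inequality gives (21).

Put $b_i=U^{-1}u_i$ for $i\ge2$. Given $u_1$, these vectors are independent and Gaussian with the circulant covariance $(U^{\rm T}U)^{-1}$. By (12), its eigenvalues are at least $c/(p\ln p)$. By (21), its diagonal entries are at most $(\ln^2p)/p$. Hence w.h.p.

$$\max_i\|b_i\|_\infty\le Cp^{-1/2}\ln^{3/2}p. \tag{22}$$

Moreover, the covariance $\Sigma$ of any three coordinates of $b_i$ has condition number at most $C\ln^3p$. The direction of this three-dimensional vector therefore has a density on the sphere satisfying

$$\frac1{4\pi}(\det\Sigma)^{-1/2}(z^{\rm T}\Sigma^{-1}z)^{-3/2}\ge\frac c{\ln^3p}.$$

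Set $\delta=n^{-1/2}\ln^3p$, which tends to zero. A given cap of radius $\delta/2$ is missed by all $n-1$ vectors with probability at most $\exp(-c\ln^3p)$. A union bound over $O(\delta^{-2})$ caps and at most $p^3$ triples shows that hypothesis (ii) of Theorem 4 holds w.h.p. Almost surely no $b_i$ has a zero entry.

Fix a situation that has all these properties and also satisfies the conclusion of Theorem 2(ii).

*Step 2: rigidity.* Suppose that some $W$ stores the situation, passes all the tests $T_i$, and has no exponentially growing error under any periodic schedule. Take the vectors $v_i$ of Theorem 3, and put

$$U'=(v_1,Sv_1,\dots,S^{p-1}v_1),\qquad b_i'=U'^{-1}v_i.$$

By (c), $U'$ is invertible and $b_i'(0)\ne0$. By (b), $\det U\det U'>0$.

Apply (b) to $p-k$ shifts of unit 1 together with $k\le3$ shifts of other units. Multiplication by $U^{-1}$, or by $U'^{-1}$, turns the former into coordinate vectors. The two determinants then reduce, up to a common sign, to corresponding minors of $M$ and $M'$ of order $k$. This gives hypothesis (i) of Theorem 4.

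With the circulant matrix $H=U'U^{-1}$ and the vectors $w_i=U\rho_i$, conclusion (9) reads

$$v_i=\lambda_iH(u_i+w_i),\qquad\lambda_i>0.$$

The same formula holds for $i=1$, with $\lambda_1=1$ and $w_1=0$. By (9), (12) and (22),

$$\|w_i\|\le\|U\|_{\rm op}\sqrt p\,\|\rho_i\|_\infty\le C\sqrt{p/n}\,\ln^5p. \tag{23}$$

*Step 3: contradiction.* By (a), the matrix $\sum_i\lambda_i(u_i+w_i)u_i^{\rm T}$ equals $H^{-1}$, which is circulant. Put $d_i=\lambda_i/\sum_j\lambda_j$ and $G=\sum_id_iu_iu_i^{\rm T}$. Then

$$\Delta(d)\le\Bigl\|\sum_id_iw_iu_i^{\rm T}\Bigr\|\le\|G\|_{\rm op}^{1/2}\Bigl(\sum_id_i\|w_i\|^2\Bigr)^{1/2}.$$

The circulant matrix nearest to $G$ has eigenvalues $\sum_id_i|\hat u_i(j)|^2\le C\ln p$. Hence $\|G\|_{\rm op}\le C\ln p+\Delta(d)$, and (23) yields

$$\Delta(d)^2\le C\,\bigl(\ln p+\Delta(d)\bigr)\,\frac pn\,\ln^{10}p.$$

Since $p\le n$, this implies $\Delta(d)\le C\sqrt{p/n}\,\ln^{10}p$. On the other hand, $\sum_id_i=1$, so Theorem 2(ii) gives

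$$\Delta(d)\ge cp\,\|d\|\ge cp/\sqrt n.$$

Together these bounds require $\sqrt p\le C\ln^{10}p$, which is false for large $p$. ∎
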